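# Tight Regret Bounds for Time-Homogeneous Online MDPs with Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the $\tilde O(H^2\sqrt{SAK})$ regret bound of Lancewicki and Mansour for aggregate bandit feedback can be improved when transitions and losses do not depend on the step within an episode. Here $H$ is the horizon, and $S$, $A$ and $K$ count states, actions and episodes. With known dynamics and $S\ge\min\{A,\sqrt H\}$, the minimax regret is
$$\tilde\Theta\Big(H\min\Big\{K,\ (S^2A)^{1/3}K^{2/3},\ \sqrt{SA\min\{H,SA\}K}\Big\}\Big).$$
Thus the optimal regret grows as $K^{2/3}$ over a polynomially long range of $K$, before it settles to $\sqrt K$. We also determine the minimax regret for two states, where the intermediate exponent is $3/5$. The lower bounds hold even for loss functions that are i.i.d. across episodes.

## 1 Introduction

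Under aggregate bandit feedback, an agent acts for $H$ steps, sees its trajectory, and is told only the sum of its losses. For adversarial losses and known dynamics, Lancewicki and Mansour (2025) showed that the optimal regret is $\tilde\Theta(H^2\sqrt{SAK})$ when $SA\ge H^2$. Their lower bound gives every step its own loss function. In many tasks, however, a move costs the same early and late in an episode. The model in which Efroni et al. (2021) introduced this feedback is *time-homogeneous* in this sense.

This paper asks how much time-homogeneity helps. The customary conversion between the two models replaces $S$ by $S/H$, and predicts regret $H^{3/2}\sqrt{SAK}$. This is correct when $H\le S$, but can be wrong by a polynomial factor for longer episodes.

When states recur, the learner can repeat an action many times in one episode and so amplify its contribution to the observed sum. But a good finite-horizon policy may have to keep changing its actions as the deadline approaches. Repetition is then informative and costly, and this trade-off changes the exponent of $K$.

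**Summary of Contributions.**

- We prove a lower bound for all $H,S,A\ge2$ and all $K$ (Theorem 2). It has a $K^{2/3}$ regime and a $K^{3/5}$ regime, and it holds whether or not the dynamics are known.
- Under known dynamics we match it up to logarithms, for every $K$, whenever $S\ge\min\{A,\sqrt H\}$. In particular, the minimax regret is then $\tilde\Theta(H(S^2A)^{1/3}K^{2/3})$ throughout the range $S^2A\le K\le S^2A\min\{H/S,A\}^3$.
- We also match it for $S=2$, where the intermediate rate is $\tilde\Theta(HA^{2/5}K^{3/5})$. Some condition on $S$ is therefore necessary for the exponent $2/3$.
- For all $H,S,A\ge 2$ and large $K$, the bound $H^2\sqrt{SAK}$ can be improved by a factor of $\tilde\Theta(H/\sqrt{\min\{H,SA\}})$ and no more.

Table 1 compares these results with earlier bounds. Our upper bounds come from minimax duality, and we do not claim an efficient algorithm.

**Overview of techniques.** The central quantity is the number $n$ of distinct state-action pairs on a good trajectory. Competing with policies that use $n$ pairs costs regret $\tilde O(H\sqrt{SAnK})$. By smoothing the optimal occupancy measure in time, we show that $O(S/\varepsilon)$ pairs suffice to be $\varepsilon H$-optimal. Balancing the two errors gives the exponent $2/3$.

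The lower bound must force good policies to use many pairs, although nothing in the MDP depends on the step. We build a *clock* out of slowly rotating Markov cycles with geometrically spaced frequencies. Each action has a step at which it is due, and the clock charges it in proportion to its distance from that step. The charge must be linear at all the relevant scales, since the learner can choose how long to repeat an action.

### 1.1 Related work

**Adversarial losses with aggregate feedback** were introduced by Cohen et al. (2021). The closest work to ours is Lancewicki and Mansour (2025). Ito et al. (2025) removed logarithmic factors from their known-dynamics bound, and Liu et al. (2026) treat linear MDPs. These works allow the losses to depend on the step, or use layered MDPs in which no state recurs. In our model, linear bandit algorithms in dimension $SA$ also give regret $\tilde O(HSA\sqrt K)$ (Bubeck et al., 2012).

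**Stochastic time-homogeneous MDPs** with this feedback were studied by Efroni et al. (2021), who obtained $\tilde O(HSA\sqrt K)$ under known dynamics. Du et al. (2025) improved this by a factor of $\sqrt H$. Their noise is drawn afresh at each step. Our hard instances share one noise variable across the episode, so our lower bound does not apply to their model. Shared noise is an idea of Cohen et al. (2017), sharpened by Ito et al. (2019).

**Semi-bandit feedback** allows regret $\tilde O(H\sqrt{SAK})$ under known dynamics (Zimin and Neu, 2013). The regimes found here are therefore caused by aggregation.

**Costly information** also produces an intermediate $K^{2/3}$ regime in sparse linear bandits (Hao et al., 2020). There, the informative actions are placed in the action set directly. Here they must arise from an MDP with few states.

**Simple policies for finite horizons** appear in Li et al. (2021) and Zhang et al. (2022), who compare stationary and step-dependent policies up to multiplicative factors. We need a small additive error instead.

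*Table 1: Bounds for time-homogeneous MDPs with known dynamics. Logarithms, lower-order terms and the trivial bound $HK$ are omitted.*

| Result | Type | Condition | Regret divided by $H$ |
|---|---|---|---|
| Lancewicki and Mansour (2025) | upper | $SA\ge H^2$ | $H\sqrt{SAK}$ |
| Linear bandits | upper | none | $SA\sqrt K$ |
| Lancewicki and Mansour (2025), with $S/H$ states per step | lower | $H\le S$ | $\sqrt{HSAK}$ |
| **This paper** | tight | $S\ge\min\{A,\sqrt H\}$ | $\min\{(S^2A)^{1/3}K^{2/3},\sqrt{HSAK},SA\sqrt K\}$ |
| **This paper** | tight | $S=2$ | $\min\{A^{2/5}K^{3/5},\sqrt{HAK},A\sqrt K\}$ |

## 2 Preliminaries

A time-homogeneous online MDP has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, a horizon $H$, an initial state $s_{init}$ and a transition function $p(s'\mid s,a)$. We assume $H,S,A\ge2$. An oblivious adversary chooses losses $\ell^1,\dots,\ell^K:\mathcal S\times\mathcal A\to[0,1]$.

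Neither $p$ nor $\ell^k$ depends on the step $h$, but a policy $\pi_h(a\mid s)$ may. For $f:\mathcal S\times\mathcal A\to\mathbb R$, write
$$V^\pi(f)=\mathbb E\Big[\sum_{h=1}^Hf(s_h,a_h)\,\Big|\,\pi,\ s_1=s_{init}\Big],\qquad V^\star(f)=\min_\pi V^\pi(f).$$

**Learning protocol and Feedback.** The learner knows $p$. In episode $k$ it selects a policy $\pi^k$, and then observes the trajectory and $L^k=\sum_h\ell^k(s_h^k,a_h^k)$. The regret and the minimax regret are
$$R_K=\sum_kV^{\pi^k}(\ell^k)-\min_\pi\sum_kV^\pi(\ell^k),\qquad \mathfrak R=\sup_p\ \inf_{\text{learner}}\ \sup_{\ell^1,\dots,\ell^K}\mathbb E[R_K].$$

**Additional notations.** We write $[n]=\{1,\dots,n\}$, $\iota=\ln(HSA)$ and $e(z)=\exp(2\pi\mathrm iz)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only, while $\tilde O$ and $\tilde\Theta$ also hide logarithms.

## 3 Sparse Policies

Call a deterministic policy *$n$-sparse* if each of its possible trajectories contains at most $n$ distinct state-action pairs. Every deterministic policy is $\min\{H,SA\}$-sparse. Near-optimal policies can be much sparser.

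**Lemma 1.** *For every loss $\ell:\mathcal S\times\mathcal A\to[0,1]$ and integer $r\ge1$, some $2rS$-sparse policy satisfies $V^\pi(\ell)\le V^\star(\ell)+4H/(r+1)$.*

*Proof.* We may assume $r<H$. We index time by $\mathbb Z_{2H}$, and write $|t|$ for the cyclic distance from $t$ to $0$.

*A smoothing kernel.* We use the classical Fejér–Korovkin kernel. Let $c_k=\sqrt{2/(r+1)}\sin(\pi k/(r+1))$ for $0\le k\le r+1$, and set
$$\kappa(t)=\frac1{2H}\Big|\sum_{k=1}^rc_k\,e\Big(\frac{kt}{2H}\Big)\Big|^2.$$
By Parseval's identity, $\kappa$ is a probability distribution and
$$\sum_t\kappa(t)\Big|1-e\Big(\frac t{2H}\Big)\Big|^2=\sum_{k=1}^{r+1}(c_k-c_{k-1})^2=2-2\cos\frac\pi{r+1}\le\frac{\pi^2}{(r+1)^2}.$$
Since $|1-e(t/2H)|\ge2|t|/H$, Cauchy–Schwarz gives
$$\sum_t\kappa(t)|t|\le\frac{2H}{r+1}.\tag{1}$$
The frequencies of $\kappa$ lie between $-(r-1)$ and $r-1$. Its translates therefore span a space $\mathcal T$ of dimension at most $2r-1$.

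*A sparse flow.* For $0\le t<H$, let $x(t,s,a)$ be the probability that an optimal policy plays $(s,a)$ at step $t+1$. Set $x(t,s,a)=0$ for all other $t$. Let $\mu$ be the law of $s_{H+1}$ under that policy, and let $\bar x=\kappa*x$ be the convolution in time. Convolving the flow equations of $x$ shows that $y=\bar x$ satisfies, for all $t$ and $s$,
$$\sum_ay(t,s,a)+\kappa(t-H)\mu(s)=\kappa(t)\mathbb I\{s=s_{init}\}+\sum_{s',a'}y(t-1,s',a')p(s\mid s',a').\tag{2}$$
Its cost $\sum_{t,s,a}y(t,s,a)\ell(s,a)$ equals $V^\star(\ell)$.

Now minimize this cost over solutions of (2) of the form $y(t,s,a)=w(s,a)\bar x(t,s,a)$ with $w\ge0$. This linear program in $w$ is feasible and bounded below. For each $s$, both sides of (2) belong to $\mathcal T$ as functions of $t$, so the constraints have rank at most $(2r-1)S$. A basic optimal solution gives a flow $y$ that uses at most $(2r-1)S$ state-action pairs and costs at most $V^\star(\ell)$.

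*From the flow to a policy.* Let $v(t,s)$ be the common value of the two sides of (2). Start at $s_{init}$ with a counter $t_0\sim\kappa$. At $(t,s)$, play $a$ with probability $y(t,s,a)/v(t,s)$ and increment the counter. With the remaining probability, stop.

By (2) and induction on the number of steps, the expected number of visits to $(t,s)$ is at most $v(t,s)$. Hence the process never reaches a pair with $v=0$, stops almost surely, and has expected cost at most $V^\star(\ell)$. It also follows that the final counter $t_1$ satisfies $\Pr(t_1=t)\le\kappa(t-H)$. Both sides sum to one, so $t_1-H\sim\kappa$.

The number $T$ of actions played satisfies $t_0+T\equiv t_1\pmod{2H}$. Whenever $T<H$, this implies $H-T\le|t_0|+|t_1-H|$. By (1), $\mathbb E(H-T)_+\le4H/(r+1)$.

Run the process for at most $H$ steps, and play a fixed action $a_0$ if it stops early. This strategy costs at most $V^\star(\ell)+4H/(r+1)$. It uses only the pairs in the support of $y$ and the pairs $(s,a_0)$, at most $2rS$ in total. The MDP restricted to these pairs has a deterministic optimal policy, which does at least as well. $\square$

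With two states the error decays quadratically. The proof is in Appendix A.

**Lemma 2.** *If $S=2$, then for every loss $\ell$ and integer $r\ge1$, some $8r(1+\lceil\log_2H\rceil)$-sparse policy satisfies $V^\pi(\ell)\le V^\star(\ell)+H/r^2$.*

## 4 Known Dynamics

**Theorem 1.** *For all $H,S,A\ge2$ and $K\ge1$,*
$$\mathfrak R\le H\min\Big\{K,\ 5(S^2A\iota)^{1/3}K^{2/3},\ \sqrt{SA\min\{H,SA\}K\iota}\Big\}.$$
*If $S=2$, then also $\mathfrak R\lesssim H(A\iota^2)^{2/5}K^{3/5}$.*

We first bound the regret against sparse policies. The proof combines the information ratio of Russo and Van Roy (2016) with minimax duality, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). We measure information about a single trajectory of the comparator.

**Lemma 3.** *For every $p$ and $n$ there is a learner such that, for all loss sequences and all $n$-sparse $\pi^\circ$,*
$$\mathbb E\sum_k\big(V^{\pi^k}(\ell^k)-V^{\pi^\circ}(\ell^k)\big)\le H\sqrt{SAnK\iota/2}.$$

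*Proof.* Let the learner play deterministic policies, and replace $L^k$ by a random bit with mean $L^k/H$. It then has finitely many pure strategies. The adversary chooses $(\ell^1,\dots,\ell^K,\pi^\circ)$ from a compact set, on which the payoff is continuous. By the minimax theorem, it suffices to prove the bound on average under each finitely supported prior, with a learner that knows the prior.

The *frequency vector* of a trajectory is its vector of state-action counts divided by $H$. Let $Z\in\mathbb R^{SA}$ be the frequency vector of an additional, unobserved trajectory of $\pi^\circ$. It can be described by listing $n$ pairs and their counts, so its entropy is at most $n\iota$.

The learner samples $\pi^k$ from the posterior of $\pi^\circ$. Condition on the history before episode $k$. Let $q$ be the law of $Z$, and put $\bar\ell=\mathbb E[\ell^k]$ and $\ell_z=\mathbb E[\ell^k\mid Z=z]$. The learner's frequency vector is independent of $(\ell^k,Z)$ and also has law $q$. Define the matrix
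$$\Gamma_{z,x}=\sqrt{q(z)q(x)}\,\langle\bar\ell-\ell_z,x\rangle,$$
whose rank is at most $SA$. The conditional expected regret of the episode is $H\operatorname{tr}\Gamma$.

By Pinsker's inequality, the conditional mutual information between $Z$ and the observations of the episode satisfies
$$I_k\ge\sum_{z,x}q(z)q(x)\,\mathrm{KL}\big(\mathrm{Ber}\langle\ell_z,x\rangle\,\|\,\mathrm{Ber}\langle\bar\ell,x\rangle\big)\ge2\|\Gamma\|_F^2.$$
Thus $\operatorname{tr}\Gamma\le\sqrt{SA}\,\|\Gamma\|_F\le\sqrt{SAI_k/2}$. The chain rule gives $\sum_k\mathbb E I_k\le n\iota$, and Cauchy–Schwarz completes the proof. $\square$

*Proof of Theorem 1.* The first bound is trivial. The third is Lemma 3 with $n=\min\{H,SA\}$.

For the second, apply Lemma 1 to the average loss $\frac1K\sum_k\ell^k$, and Lemma 3 with $n=2rS$. This gives
$$\mathfrak R\le\frac{4HK}{r+1}+H\sqrt{rS^2AK\iota}.$$
Take $r=\lfloor(K/(S^2A\iota))^{1/3}\rfloor$. If this is zero, the trivial bound suffices.

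For $S=2$, Lemma 2 gives $\mathfrak R\lesssim HK/r^2+H\iota\sqrt{rAK}$ in the same way. Take $r=\lceil(K/(A\iota^2))^{1/5}\rceil$ if $K\ge A\iota^2$, and use the trivial bound otherwise. $\square$

## 5 Lower Bound

**Theorem 2.** *For all $H,S,A\ge2$ and $K\ge1$,*
$$\mathfrak R\gtrsim H\min\Big\{K,\ \Big(\frac{S^2A}{\log_2S}\Big)^{1/3}K^{2/3},\ \Big(\frac{S^5A^2}{\log_2S}\Big)^{1/5}K^{3/5},\ \sqrt{SA\min\{H,SA\}K}\Big\}.$$
*This holds even if $\ell^1,\dots,\ell^K$ are i.i.d.*

For large $K$ the last term is the smallest, and it matches Theorem 1 up to $\sqrt\iota$. In the following two cases, the theorems match for every $K$.

**Corollary 1.** *If $S\ge\min\{A,\sqrt H\}$, then*
$$\mathfrak R=\tilde\Theta\Big(H\min\Big\{K,\ (S^2A)^{1/3}K^{2/3},\ \sqrt{SA\min\{H,SA\}K}\Big\}\Big).$$
*If $S=2$, then*
$$\mathfrak R=\tilde\Theta\Big(H\min\Big\{K,\ A^{2/5}K^{3/5},\ \sqrt{A\min\{H,A\}K}\Big\}\Big).$$

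*Proof.* In the first case $\min\{H,SA\}\le S^2$. The identity
$$SA^{2/5}K^{3/5}=\big((S^2A)^{1/3}K^{2/3}\big)^{3/5}\big(\sqrt{S^3AK}\big)^{2/5}$$
then shows that the $K^{3/5}$ term of Theorem 2 is redundant, up to logarithms. In the second case the $K^{2/3}$ term is redundant, because $A^{1/3}K^{2/3}\ge\min\{K,A^{2/5}K^{3/5}\}$. $\square$

### 5.1 The losses

Given $\theta:\mathcal S\times\mathcal A\to[-\frac12,\frac12]$, draw $\zeta_1,\dots,\zeta_K$ independently and uniformly from $[0,1]$, and set
$$\ell^k(s,a)=\zeta_k+\theta(s,a)\zeta_k(1-\zeta_k)\in[0,1].\tag{3}$$
The mean loss is $\frac12+\theta/6$. Hence, for every fixed policy $\pi^\circ$,
$$6\,\mathbb E[R_K]\ge\mathbb E\sum_k\big(V^{\pi^k}(\theta)-V^{\pi^\circ}(\theta)\big).\tag{4}$$

Let $\nu_y$ be the law of $\zeta_1+y\zeta_1(1-\zeta_1)$. Given the trajectory, $L^k/H$ has law $\nu_y$ with $y=\frac1H\sum_h\theta(s_h^k,a_h^k)$. Appendix C proves the following estimate.

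**Lemma 4.** *For $y,y'\in[-\frac12,\frac12]$, we have $\mathrm{KL}(\nu_y\|\nu_{y'})\le24(y-y')^2$.*

### 5.2 Clocks

Fix integers $D,m\ge1$ and $B\ge2$ with $Dm\le H$ and $mB\le A$. An action is a pair $(j,b)$, consisting of a *label* $j\in[m]$ and an *arm* $b\in[B]$. Any remaining actions are copies of $(1,1)$. Label $j$ is *due* at step $t_j=\lfloor jH/m\rfloor$, and its *lag* at step $h$ is $|h-t_j|/H$.

There are $D$ *working states* $w_i$, indexed by $i\in\mathbb Z_D$, with $s_{init}=w_1$. Every action at $w_i$ leads to $w_{i+1}$, except that with probability at most $1/(2H)$ it exits to a closed set of further states, the *clock*. Any other states are unreachable. Step $h$ is *active* if $s_h$ is a working state, in which case $s_h=w_{h\bmod D}$. We write $j_h$ for the label played at step $h$.

The next lemma shows that a time-homogeneous MDP can charge each label for its lag.

**Lemma 5.** *Let $M$ be a power of two with $M=1$ or $4M^2\le H$. Put*
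$$J=1+\log_2M,\qquad G(u)=\frac{\min\{u,Mu^2\}}{288J}.$$
*There are a clock, a function $\theta_0:\mathcal S\times\mathcal A\to[-1,1]$, and numbers $C_0$ and $\psi_h(j)$ such that, for every policy $\pi$,*
$$V^\pi(\theta_0)=C_0+\mathbb E\sum_{h\text{ active}}\psi_h(j_h),\qquad G\Big(\frac{|h-t_j|}H\Big)\le\psi_h(j)\le360\,G\Big(\frac{|h-t_j|}H\Big).\tag{5}$$
*The clock has one state if $M=1$, and fewer than $8M$ states otherwise.*

Both constructions use potential-based shaping (Ng et al., 1999). The first is modeled on selling one item before a deadline (Gallego and van Ryzin, 1994). The second uses the known fact that a random cycle on $N$ states keeps its phase for about $N$ rotations (see Barato and Seifert, 2017).

*Proof for $M=1$.* Set $v_H=1$ and $v_{h-1}=v_h-v_h^2/(4H)$ for $h\in[H]$. Then $v_h\in[\frac34,1]$, and each increment lies in $[\frac1{8H},\frac1{4H}]$.

The clock is one absorbing state $\bot$, where $\theta_0=1$. At a working state, label $j$ exits with probability $v_{t_j}/(2H)$ and has $\theta_0=(1-v_{t_j})^2$. Define
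$$W_h(\bot)=H+1-h,\qquad W_h(w_i)=H+1-h-4H(1-v_{h-1}),$$
so that $W_{H+1}=0$. The quantity $\theta_0(s,a)+\mathbb E[W_{h+1}(s')\mid s,a]-W_h(s)$ vanishes at $\bot$. At a working state it equals
$$(1-v_{t_j})^2+2v_{t_j}(1-v_h)-1+v_h^2=(v_h-v_{t_j})^2=:\psi_h(j).$$
Telescoping gives the identity in (5) with $C_0=W_1(w_1)$. At lag $u$ we have $u^2/64\le\psi_h(j)\le u^2/16$, and $G(u)=u^2/288$. $\square$

*Proof for $M\ge2$.* The clock consists of $J$ cycles, indexed by $l=0,\dots,J-1$. Cycle $l$ has $n_l=2^{l+2}$ states $(l,x)$, with $x\in\mathbb Z_{n_l}$. This makes $8M-4$ states in total. Under every action, $x$ advances by one with probability $q_l=n_l^2/(32H)\le1/8$, and otherwise stays put.

*Frequencies.* Each step multiplies $\mathbb E\,e(x/n_l)$ by
$$1-q_l+q_l\,e(1/n_l)=:\rho_l\exp(\mathrm i\omega_l).$$
This number has modulus at most one, real part at least $7/8$, and imaginary part in $[4q_l/n_l,\,2\pi q_l/n_l]$. Using $\sin\omega_l\le\omega_l\le\tan\omega_l$, we get
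$$2^{l-1}/H\le\omega_l\le2^l/H.$$
Moreover, $\rho_l^2=1-2q_l(1-q_l)(1-\cos(2\pi/n_l))\ge1-\pi^2/(8H)$. Bernoulli's inequality gives $\rho_l^H\ge1-\pi^2/16\ge1/3$.

*Entering the clock.* Every working action exits with probability exactly $1/(2H)$. On an exit under label $j$, choose $l$ uniformly, and then choose $x$ with probability
$$\frac{1+\cos(2\pi x/n_l-\phi)}{n_l},\qquad\text{where }\phi=-\omega_l(H-t_j).$$
Since $n_l\ge3$, this gives $\mathbb E\,e(x/n_l)=\frac12\exp(\mathrm i\phi)$. An exit at step $h$ is followed by $H-h$ further transitions. So, conditionally on entering cycle $l$ at step $h$ under label $j$, the final position satisfies
$$\mathbb E\cos(2\pi x_{H+1}/n_l)=\tfrac12\rho_l^{H-h}\cos\big(\omega_l(h-t_j)\big).\tag{6}$$

*The function $\theta_0$.* Let $\Phi(l,x)=-H2^{-l}\cos(2\pi x/n_l)$, and let $\Phi=0$ outside the clock. Set
$$\theta_0(s,a)=\mathbb E[\Phi(s')\mid s,a]-\Phi(s).$$
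At working states $|\theta_0|\le1/2$. On cycle $l$ we have $|\theta_0|\le q_lH2^{-l}\cdot2\pi/n_l=\pi/4$.

Telescoping gives $V^\pi(\theta_0)=\mathbb E\,\Phi(s_{H+1})$. The probability that step $h$ is active does not depend on the policy. Summing (6) over the exit step therefore gives the identity in (5), with
$$\psi_h(j)=\frac1{4J}\sum_{l=0}^{J-1}2^{-l}\rho_l^{H-h}\Big(1-\cos\big(\omega_l(h-t_j)\big)\Big).$$

*Bounds on $\psi$.* Let $u=|h-t_j|/H$. The case $u=0$ is trivial, so assume $0<u\le1$. The $l$-th summand is at most $\min\{2^{l-1}u^2,2^{1-l}\}$. Using the first bound for all $l$ shows that the sum is at most $Mu^2$. Using the first when $2^lu\le1$ and the second otherwise shows that it is at most $u+4u$. Hence $\psi_h(j)\le\frac5{4J}\min\{u,Mu^2\}=360\,G(u)$.

For the lower bound, take the largest $l\le J-1$ with $2^lu\le1$. Then $2^l\ge\min\{M,1/(2u)\}$, and $\omega_l|h-t_j|\in[2^{l-1}u,1]$. Since $1-\cos z\ge z^2/3$ on $[0,1]$, this summand alone is at least
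$$2^lu^2/36\ge\min\{u,Mu^2\}/72.$$
Hence $\psi_h(j)\ge G(u)$. $\square$

### 5.3 From clocks to regret

We now hide one good arm for each working state and label. An episode that plays such a pair $x$ times gains information about it in proportion to $x^2$. Once $x$ is large, the clock charges at least in proportion to $x^2$ as well.

**Lemma 6.** *If the MDP of Lemma 5 has at most $S$ states, then*
$$\mathfrak R\gtrsim HK\min\big\{G(1/m),\ Dm\sqrt{B/K}\big\}.$$

*Proof.* Call $\tau=(i,j)\in\mathbb Z_D\times[m]$ a *task*. There are $n=Dm\le H$ tasks. Put
$$\Lambda=23040,\qquad\varepsilon=\min\Big\{G(1/m),\ \frac{n\sqrt{B/K}}{64\Lambda^2}\Big\},\qquad\alpha=\frac{4\varepsilon}{\Lambda G(1/m)}.$$
Draw good arms $\beta_\tau\in[B]$ independently and uniformly. Let $\theta$ be $\alpha\theta_0$, plus $\varepsilon$ at every pair $(w_i,(j,b))$ with $b\ne\beta_{(i,j)}$. Then $|\theta|\le\alpha+\varepsilon\le1/2$, and we use the losses (3).

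We use the following counts:

- $X_k(\tau)$ is the number of plays of task $\tau$ in episode $k$.
- $N_\tau=\sum_kX_k(\tau)$ and $Y_\tau=\sum_kX_k(\tau)^2$.
- $N_{\tau,b}$ is the total number of plays of $\tau$ with arm $b$.
- $N=\sum_\tau N_\tau$ and $N_{good}=\sum_\tau N_{\tau,\beta_\tau}$.

Also let $\Psi=\sum G(u)/G(1/m)$, where the sum runs over the active steps of all episodes and $u$ is the lag of the label played. Each step is active with probability at least $1/2$, so $\mathbb EN\ge HK/2$.

At step $h$, the comparator plays label $\lceil hm/H\rceil$ with its good arm. Its lag is at most $1/m$, so its charge per step is at most $360\alpha G(1/m)=\varepsilon/16$. By (4) and (5),
$$\frac6\varepsilon\,\mathbb E[R_K]\ge\frac4\Lambda\mathbb E\Psi+\mathbb EN-\mathbb EN_{good}-\frac{HK}{16}.\tag{7}$$

It remains to bound $\mathbb EN_{good}$. Set $T=\Lambda^2KH^2/n^2$. Call a task *heavy* if $Y_\tau>T$, and *light* otherwise.

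*Heavy tasks.* Suppose that task $(i,j)$ is played $x$ times in an episode. These plays occur at distinct steps that are congruent modulo $D$. Pairing the steps from the outside inward shows that their distances to $t_j$ sum to at least $D(x^2-1)/4$. Thus $x^2\le1+(4H/D)\sum u$, with the sum taken over these plays.

Since $G(u)/u$ is nondecreasing, $mu\le1+G(u)/G(1/m)$. Summing over tasks and episodes gives
$$\frac nH\sum_\tau Y_\tau\le\frac{n^2K}H+4\sum mu\le5HK+4\Psi.$$
By Cauchy–Schwarz, $N_\tau\le\sqrt{KY_\tau}$. For a heavy task this is at most $\sqrt{K/T}\,Y_\tau=nY_\tau/(\Lambda H)$. Therefore
$$\sum_{\tau\text{ heavy}}N_\tau\le\frac{5HK+4\Psi}\Lambda.\tag{8}$$

*Light tasks.* We use a stopped version of the change of measure of Auer et al. (2002). Fix $\tau$ and the good arms of all other tasks. Cut the transcript in the first episode in which the running sum of $X_k(\tau)^2$ exceeds $T$. The cut comes after that episode's trajectory and before its loss is revealed. If there is no such episode, keep the whole transcript.

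Let $P_b$ be the law of the cut transcript when $\beta_\tau=b$. Let $P_0$ be its law when all arms of $\tau$ receive the extra $\varepsilon$. Given the past, policies and trajectories have the same conditional laws under all of these measures. If episode $k$ plays $\tau$ with arm $b$ exactly $x_b$ times, then the parameter $y$ of its observed loss differs by $\varepsilon x_b/H$ between $P_0$ and $P_b$. Since $\sum_bx_b^2\le X_k(\tau)^2$, Lemma 4 and the chain rule give
$$\sum_{b=1}^B\mathrm{KL}(P_0\|P_b)\le24\varepsilon^2T/H^2.$$

The variables $Z_{\tau,b}=(N_{\tau,b}-N_\tau/B)\,\mathbb I\{\tau\text{ light}\}$ are functions of the cut transcript, and they sum to zero over $b$. Each takes values in an interval of length $\sqrt{KT}$. By the inequalities of Pinsker and Jensen,
$$\frac1B\sum_b\mathbb E_{P_b}Z_{\tau,b}\le\sqrt{KT}\sqrt{\frac{12\varepsilon^2T}{BH^2}}=\frac{\Lambda^2HK}{n^2}\,\varepsilon\sqrt{\frac{12K}B}\le\frac{HK}{16n}.\tag{9}$$

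*Combining the bounds.* We have $N_{good}\le N/B+\sum_\tau Z_{\tau,\beta_\tau}+\sum_{\tau\text{ heavy}}N_\tau$. Substitute (8) and (9) into (7). The terms in $\Psi$ cancel, and $B\ge2$ gives
$$\frac6\varepsilon\,\mathbb E[R_K]\ge HK\Big(\frac14-\frac1{16}-\frac1{16}-\frac5\Lambda\Big)\ge\frac{HK}{16}.$$
Some fixed $\beta$ attains this average, and for that $\beta$ the losses are i.i.d. Some fixed loss sequence then attains it as well. $\square$

### 5.4 Proof of Theorem 2

The case $H\le S$ needs no clock and is treated in Appendix B. Assume $H>S$, and put
$$D=\lfloor S/2\rfloor,\qquad\bar m=\lfloor\min\{H/D,A/2\}\rfloor\ge1,\qquad\xi=S\sqrt{A/K},\qquad\lambda=\log_2S.$$

For $m\in[\bar m]$, take $B=\lfloor A/m\rfloor\ge\max\{2,A/(2m)\}$. Let $M$ be the largest power of two not exceeding $\max\{1,\min\{m,S/16\}\}$. These choices are admissible. If $M=1$, the MDP has $D+1\le S$ states. If $M\ge2$, then $4M^2\le mS/4\le mD\le H$ and $D+8M\le S$.

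In both cases $J\le\lambda$ and $\min\{m,S\}/32\le M\le m$. Since $G(1/m)=M/(288Jm^2)$, Lemma 6 gives
$$\frac{\mathfrak R}{HK}\gtrsim\min\Big\{\frac1{Jm},\ \frac S{Jm^2},\ \xi\sqrt m\Big\}.\tag{10}$$

If $\lambda\xi>1$, take $m=1$, so that $J=1$. The right side of (10) is then $\min\{1,\xi\}\ge\min\{1,\xi^{2/3}\lambda^{-1/3}\}$.

Otherwise take
$$m=\Big\lfloor\min\Big\{\bar m,\ (\lambda\xi)^{-2/3},\ \big(S/(\lambda\xi)\big)^{2/5}\Big\}\Big\rfloor\ge1.$$
The last term of (10) is then the smallest, and
$$\frac{\mathfrak R}{HK}\gtrsim\min\Big\{\xi\sqrt{\bar m},\ \xi^{2/3}\lambda^{-1/3},\ \xi^{4/5}(S/\lambda)^{1/5}\Big\}.$$
Finally, $\xi^2\bar m\gtrsim SA\min\{H,SA\}/K$. Substituting the value of $\xi$ proves the theorem. $\square$

## 6 Discussion and Future Work

The intermediate regimes depend on the comparator being allowed to change its actions during an episode. A deterministic stationary policy is $S$-sparse, so Lemma 3 gives regret $\tilde O(HS\sqrt{AK})$ against such policies for every $K$.

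Three questions remain open:

1. When $2<S<\min\{A,\sqrt H\}$, our bounds agree up to logarithms for $K\le S^5A$ and for large $K$. What is the rate in between?
2. Can an efficient algorithm, such as policy optimization with the $U$-function of Lancewicki and Mansour, attain Theorem 1?
3. Theorem 2 also holds under unknown dynamics. Is it still tight there?

## Appendix A: Two States

*Proof of Lemma 2.* We use the standard approximation of a concave function by a few tangents (see Rote, 1992).

Fix a state $s$, and let $p_a$ be the probability that action $a$ moves to the other state. At each step, the optimal $Q$-value of $a$ is $\ell(s,a)+p_az$ plus a term that does not depend on $a$. Here $z\in[-H,H]$ is the difference between the optimal values of the two states at the next step. For each real $z$, fix a minimizing action $a(z)$. The slope $p_{a(z)}$ is nonincreasing in $z$.

Cover $[-H,H]$ by the intervals $\pm[0,1]$ and $\pm[2^i,2^{i+1}]$ for $0\le i<\lceil\log_2H\rceil$. Because losses lie in $[0,1]$, we have $p_{a(z)}\le\min_ap_a+1/z$ for $z>0$, and $p_{a(z)}\ge\max_ap_a-1/|z|$ for $z<0$. On each interval, the points $(z,p_{a(z)})$ therefore lie in a rectangle of area at most one.

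Divide this rectangle into an $r\times r$ grid. By monotonicity, the points meet at most $2r$ cells. Keep the action of one point from each of these cells. If the points for $z$ and $z'$ share a cell, with $a=a(z)$ and $a'=a(z')$, then
$$\big(\ell(s,a')+p_{a'}z\big)-\big(\ell(s,a)+p_az\big)\le(p_{a'}-p_a)(z-z')\le1/r^2.$$

Across both states we keep at most $8r(1+\lceil\log_2H\rceil)$ pairs. At every state and step, some kept action has an optimal $Q$-value within $1/r^2$ of the best. Playing these actions loses at most $H/r^2$ in total. $\square$

## Appendix B: Short Episodes

We prove that $\mathfrak R\gtrsim H\min\{K,\sqrt{HSAK}\}$ when $H\le S$. This is a layered version of the multi-task lower bound of Lancewicki and Mansour (2025), and we include it for completeness.

Let $C=\lfloor(S-1)/(H-1)\rfloor\ge S/(2H)$. After $s_{init}$, place $H-1$ layers of $C$ states each. Every action moves to a uniformly random state of the next layer, and the last layer is absorbing. Each layer state $s$ has an independent uniform good action $\beta_s$. Use the losses (3), with $\theta(s,a)=\varepsilon\,\mathbb I\{a\ne\beta_s\}$ on the layers and $\theta=0$ elsewhere, where
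$$\varepsilon=\min\Big\{\frac12,\ \frac H{14}\sqrt{\frac{CA}K}\Big\}.$$

Fix a layer state $s$, reached at step $h$, and fix the other good actions. Let $P_b$ be the law of the transcript when $\beta_s=b$, and let $P_0$ be its law when $\theta(s,\cdot)\equiv\varepsilon$. State $s$ is visited at most once per episode, and $K/C$ times in expectation. Lemma 4 gives
$$\sum_b\mathrm{KL}(P_0\|P_b)\le\frac{24\varepsilon^2K}{CH^2}.$$
By the inequalities of Pinsker and Jensen, for each episode $k$,
$$\frac1A\sum_b\mathbb E_{P_b}\big[\pi_h^k(b\mid s)\big]\le\frac1A+\sqrt{\frac{12\varepsilon^2K}{ACH^2}}\le\frac34.$$
So at each of the last $H-1$ steps, the learner misses the good action with probability at least $1/4$. By (4), $\mathbb E[R_K]\ge\varepsilon K(H-1)/24$, which is the claimed bound. $\square$

## Appendix C: Auxiliary Lemma

*Proof of Lemma 4.* The map $\zeta\mapsto\zeta+y\zeta(1-\zeta)$ is an increasing bijection of $[0,1]$. Changing variables shows that $\nu_y$ has density $f_y(v)=g^{-1/2}$, where
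$$g=(1+y)^2-4yv=(y+c)^2+1-c^2,\qquad c=1-2v.$$
The first expression shows that $g\in[\frac14,\frac94]$, so $f_y\ge2/3$. The second shows that $|y+c|\le\sqrt g$, so $|\partial_yf_y|=|y+c|\,g^{-3/2}\le4$. Therefore
$$\mathrm{KL}(\nu_y\|\nu_{y'})\le\int_0^1\frac{(f_y-f_{y'})^2}{f_{y'}}\,dv\le24(y-y')^2.\qquad\square$$
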